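# Global Convergence of Alternating Riemannian/Projected Gradient Descent Ascent for Fair Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair principal component analysis (FPCA) seeks one subspace that retains as much variance as possible for the worst-off of several groups. The alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm is known to reach stationary points of this problem. However, FPCA can have exponentially many poor local optima, and even its worst subspace is stationary. In this paper, we show that ARPGDA, with an arbitrarily slight relaxation of its projection, is a global method. It needs no noise, restarts or eigenvalue computations. If the dual stepsizes are $o(1/k)$ and not summable, then from almost every starting point the averaged iterates solve the semidefinite relaxation. The iterates themselves can converge only to a global optimum, and they do converge when the relaxation is tight with an eigengap. On nondegenerate instances, a two-phase schedule comes within $\varepsilon$ of the global optimum in $O(\log(1/\varepsilon)+\log(1/\delta))$ iterations with probability $1-\delta$. The scale $1/k$ is sharp: with stepsizes of order $k^{-\rho}$, $\rho<1$, or a large multiple of $1/k$, the algorithm can cycle forever below the optimum. The positive results hold for a general class of non-convex linear minimax problems on compact manifolds.

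## 1. Introduction

Principal component analysis maximizes the total retained variance, which can serve some groups of samples much worse than others. Fair principal component analysis (FPCA) [2, 3] instead maximizes the variance retained by the worst-off group. The same problem appears in filter design and multicast beamforming [4].

FPCA is NP-hard [3], and existing methods fall into two classes. Those in the first class solve a semidefinite relaxation (SDR) or its dual, using a semidefinite solver or repeated eigenvalue computations [2, 3, 5]. They give the global optimal value when the SDR is tight, as it always is for two groups [3]. Those in the second class take cheap gradient steps on a tall matrix. Among them, the ARPGDA algorithm of Xu, Jiang, Pu, Liu and So [1] finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations. Later work on manifolds [6, 7] and on optimal oracle complexity [8] also concerns stationarity.

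In the experiments of [1], ARPGDA found better subspaces than subgradient methods and often met the SDR bound. Stationarity cannot explain this. Spurious local optima are absent for orthogonal targets [4], but other instances with a tight SDR have exponentially many of them.

In this paper, we ask when the iteration finds the *global* optimum, and show that the answer depends on the speed of the dual variable. With dual stepsizes $o(1/k)$, the iteration solves the SDR from almost every start (Theorem 1). On nondegenerate tight instances, a slow initial phase followed by a constant stepsize gives linear convergence to the global optimum (Theorem 2). With faster decaying-power schedules, global convergence can fail on an open set of starts (Theorem 3).

To our knowledge, this is the first global convergence theorem for noise-free gradient descent ascent that allows both spurious local optima in the minimax problem and saddle points in the primal subproblems. The two-sided Polyak–Łojasiewicz condition of [9] and the globally attracting fast equilibrium assumed in [10] both exclude such saddles. Stable-manifold arguments [11, 12] and the stability analysis in [13] identify the fixed points that can attract, but they do not rule out cycles. The obstacle is that a minimizer can turn into a saddle as the dual variable moves, after the iterate has come exponentially close to it. The resulting delay is well known in slow–fast systems [14].

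We control the delay by comparing two exponential rates. In $k$ iterations, the law of the state can concentrate by a factor of at most $e^{O(k)}$. The states that linger near saddles for $T$ steps have volume $e^{-\Omega(T)}$. Almost every trajectory is therefore delayed by only $O(k)$ steps at time $k$, and a dual variable with speed $o(1/k)$ barely moves in that time. The volume behavior of alternating updates was used for bilinear games in [15]. Our escape estimate adapts the classical cone argument [16] and the two-point coupling of [17]. The dual analysis follows [18].

## 2. FPCA and Minimax Reformulation

Let $X_i$ be the data matrix of group $i=1,\dots,n$, let $A_i=X_iX_i^T\in\mathbb R^{d\times d}$, and let $\mathcal S=\{U\in\mathbb R^{d\times r}:U^TU=I_r\}$ with $r<d$. FPCA is the problem

$$\Phi^*=\max_{U\in\mathcal S}\Phi(U),\qquad \Phi(U)=\min_i f_i(U),\qquad f_i(U)=\langle A_i,UU^T\rangle. \tag{1}$$

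For $y$ in the standard simplex $\Delta$, put $A(y)=\sum_i y_iA_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. By the minimax theorem, the SDR has the value

$$\Gamma=\max_{0\preceq Z\preceq I,\ \operatorname{tr}Z=r}\ \min_i\,\langle A_i,Z\rangle=\min_{y\in\Delta}\ \sum_{j\le r}\lambda_j(A(y)). \tag{2}$$

It is *tight* if $\Gamma=\Phi^*$.

Following [1], we treat (1) as a case of

$$\min_{U\in\mathcal M}\max_{y\in\mathcal Y}\ f(U,y),\qquad f(U,y)=g_0(U)+\langle y,g(U)\rangle. \tag{3}$$

Here $\mathcal M$ is a compact smooth submanifold, without boundary, of a Euclidean space. The maps $g_0$ and $g$ are smooth, and $\mathcal Y\subset\mathbb R^n$ is non-empty, compact and convex. Define

$$\psi(y)=\min_{U\in\mathcal M}f(U,y),\qquad \psi^*=\max_{\mathcal Y}\psi,\qquad \mathcal Y^*=\operatorname*{argmax}_{\mathcal Y}\psi.$$

The function $\psi$ is concave, and $\psi^*$ is a lower bound on the value of (3). For FPCA, $g_0=0$, $g=-(f_1,\dots,f_n)$ and $\psi^*=-\Gamma$.

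Stationarity says nothing about the value of (1). Choose $i$ and $U$ that jointly *minimize* $f_i(U)$, and let $y$ be the $i$-th vertex of $\Delta$. Then $\operatorname{grad}_Uf(U,y)=0$, and $y$ maximizes $f(U,\cdot)$. Thus a worst possible subspace is exactly stationary in the sense of [1].

## 3. Relaxed ARPGDA Algorithm

### 3.1. The Algorithm

Let $\mathcal R$ be a smooth retraction on $\mathcal M$, and let $\mathcal P$ be the projection onto $\mathcal Y$. Gradients and Hessians are Riemannian and are taken with respect to $U$. The updates are

$$U_{k+1}=F(U_k,y_k):=\mathcal R_{U_k}\big(-\zeta\operatorname{grad}f(U_k,y_k)\big), \tag{4}$$

$$z_{k+1}=\theta y_k+(1-\theta)z_k+\alpha_k\,g(U_{k+1}),\qquad y_{k+1}=\mathcal P(z_{k+1}). \tag{5}$$

**Algorithm 1** (relaxed ARPGDA for problem (3)).

- Step 1. Input $U_1\in\mathcal M$, $z_1\in\mathbb R^n$, $\zeta>0$, $\theta\in(0,1)$ and $\{\alpha_k\}\subset[0,1]$. Set $y_1=\mathcal P(z_1)$ and $k=1$.
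- Step 2. Compute $U_{k+1}$ by (4).
- Step 3. Compute $z_{k+1}$ and $y_{k+1}$ by (5).
- Step 4. Increase $k$ by one and return to Step 2.

The choice $\theta=1$ is the ARPGDA algorithm of [1] without regularization. We may take $\theta$ arbitrarily close to $1$. The two versions have the same cost per iteration, and they produce the same $(U_k,y_k)$ as long as $y_k$ stays in the relative interior of $\mathcal Y$. The purpose of $\theta<1$ is to keep the projection from collapsing volume.

Throughout this section, $\zeta$ is a constant so small that the following hold for every $y\in\mathcal Y$.

- **(P1)** $F(\cdot,y)$ is a diffeomorphism with Jacobian at least $1/2$.
- **(P2)** $f(F(U,y),y)\le f(U,y)-\frac\zeta2\|\operatorname{grad}f(U,y)\|^2$ for all $U$.
- **(P3)** $\zeta\|\operatorname{Hess}f(U,y)\|\le1$ for all $U$.

By compactness, every sufficiently small $\zeta$ qualifies.

### 3.2. Global Convergence and Iteration Complexity

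We need one structural assumption. It concerns $f(\cdot,y)$ for fixed $y$, and it allows problem (3) itself to have many local solutions.

**Assumption 1.** For each $y\in\mathcal Y$ there is $\gamma(y)>0$ with the following property. At every critical point of $f(\cdot,y)$ that is not a global minimizer, the Hessian has a negative eigenvalue, and all of its negative eigenvalues are at most $-\gamma(y)$.

Every FPCA instance satisfies this assumption. With the polar retraction, update (4) commutes with right multiplication by orthogonal matrices. It therefore induces an update of the same form on the Grassmannian $\{UU^T/\sqrt2:U\in\mathcal S\}$, which we take as $\mathcal M$.

The critical points are the invariant subspaces of $A(y)$. At such a point, the Hessian eigenvalues are the numbers $2(\lambda-\lambda')$, where $\lambda$ is an eigenvalue of $A(y)$ on the subspace and $\lambda'$ is one on its complement. These numbers lie in a finite set, and one is negative unless the subspace is optimal. The same argument covers the projection robust Wasserstein problem [19], where $\mathcal Y$ is a transport polytope.

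Let

$$e_k=f(U_k,y_k)-\psi(y_k)\ge0$$

measure how far $U_k$ is from a *global* best response to $y_k$.

**Theorem 1.** *Suppose that Assumption 1 holds and that*

$$\sum_k\alpha_k=\infty,\qquad k\alpha_k\to0. \tag{6}$$

*For almost every $(U_1,z_1)\in\mathcal M\times\mathbb R^n$, Algorithm 1 has the following properties.*

*(a) $e_k\to0$ and $\operatorname{dist}(y_k,\mathcal Y^*)\to0$.*

*(b) The averaged iterates are asymptotically optimal:*

$$\max_{y\in\mathcal Y}\ \frac{\sum_{j\le k}\alpha_jf(U_{j+1},y)}{\sum_{j\le k}\alpha_j}\longrightarrow\psi^*.$$

*In particular, if $U_k$ converges, its limit is a global solution of (3).*

*(c) If $f(\cdot,y)$ has a unique minimizer for each $y\in\mathcal Y^*$, then (3) has a unique global solution and $U_k$ converges to it.*

For example, $\alpha_k=1/(k\log(k+2))$ satisfies (6).

**Corollary 1.** *Apply Algorithm 1 to any FPCA instance with stepsizes (6), and let*

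$$Z_k=\frac{\sum_{j\le k}\alpha_jU_{j+1}U_{j+1}^T}{\sum_{j\le k}\alpha_j}.$$

*For almost every start, $\min_i\langle A_i,Z_k\rangle\to\Gamma$, and the following hold.*

1. *If $U_kU_k^T$ converges, then the SDR is tight and the limit is a global optimum.*
2. *If $\lambda_r(A(y))>\lambda_{r+1}(A(y))$ at every minimizer $y$ in (2), then $U_kU_k^T$ converges to the global optimum.*
3. *If the SDR has a unique solution $Z^*$ and it has rank $r$, then $\max_{j\le k}\Phi(U_j)\to\Phi^*$.*

Only the last item needs comment. In that case $Z_k\to Z^*$. The weighted average of $\|U_{j+1}U_{j+1}^T-Z^*\|_F^2$ equals $2r-2\langle Z_k,Z^*\rangle$, so it tends to zero.

The stepsizes (6) are very small. On nondegenerate instances, they are needed only for an initial phase.

**Definition 1.** Problem (3) is *regular* if there are $y^*\in\mathcal Y$ and $\mu>0$ such that $\psi(y)\le\psi(y^*)-\frac\mu2\|y-y^*\|^2$ on $\mathcal Y$, and $f(\cdot,y^*)$ has a unique minimizer $U^*$ with positive definite Hessian.

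FPCA is regular if $\lambda_r>\lambda_{r+1}$ at a minimizer $y^*$ in (2), and the gradients of the worst-off groups at $U^*$ are affinely independent. Indeed, $\nabla^2\psi(y^*)=-JH^{-1}J^T$, where the rows of $J$ are the group gradients and $H=\operatorname{Hess}f(U^*,y^*)$. This form is negative on the nonzero critical directions of the simplex, which gives local quadratic growth. Concavity extends the growth to all of $\Delta$.

**Theorem 2.** *Suppose that Assumption 1 holds and (3) is regular. There are positive constants $c,\bar\alpha,c',K_1,C$ with the following property. Let $0<\delta\le1/2$ and $k_1\ge K_1\log(1/\delta)$. Set $\alpha_k=c/k$ for $k<k_1$ and $\alpha_k=\bar\alpha$ for $k\ge k_1$. If $U_1$ is uniform on $\mathcal M$ and $z_1$ is independently uniform on the unit ball, then with probability at least $1-\delta$,*

$$\|U_k-U^*\|+\|y_k-y^*\|\le Ce^{-c'(k-k_1)}\qquad\text{for all }k\ge k_1.$$

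Hence $O(\log(1/\delta)+\log(1/\varepsilon))$ iterations suffice to come within $\varepsilon$ of the global solution. The constants depend on the instance, $\zeta$ and $\theta$. We do not claim that they are polynomial in the problem size.

### 3.3. Proofs

Fix $G\ge\max\{1,\max_U\|g(U)\|\}$. Let $L$ be a Lipschitz constant for $g$ and $F$ that also satisfies $\|F(U,y)-U\|\le L\|\operatorname{grad}f(U,y)\|$. Put

$$Q(z)=\theta\mathcal P(z)+(1-\theta)z,\qquad N_k=z_k-y_k.$$

The map $Q$ is nonexpansive, and $\mathcal P\circ Q=\mathcal P$. Therefore

$$\|y_{k+1}-y_k\|\le G\alpha_k,\qquad \|N_{k+1}\|\le(1-\theta)\|N_k\|+G\alpha_k. \tag{7}$$

In particular, if $z_1$ lies in a fixed ball, then all $z_k$ lie in a fixed ball $\mathcal Z$.

First, we bound how fast the iteration concentrates volume.

**Lemma 1.** *The preimage of a Borel set $E\subset\mathcal M\times\mathbb R^n$ under one iteration has volume at most $e^\Lambda\operatorname{vol}(E)$, where $e^\Lambda=2(1-\theta)^{-n}$.*

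*Proof.* Because the updates alternate, one iteration is the composition of the three maps

$$(U,z)\mapsto(F(U,\mathcal Pz),z),\qquad (U,z)\mapsto(U,Q(z)),\qquad (U,z)\mapsto(U,z+\alpha_kg(U)).$$

Each fixes one variable, so Fubini's theorem applies. The first contributes a factor of at most $2$, by (P1). The second contributes at most $(1-\theta)^{-n}$, because monotonicity of $\mathcal P$ gives $\|Q(z)-Q(z')\|\ge(1-\theta)\|z-z'\|$. The third preserves volume. ∎

Second, we show that few states linger near saddles, even though the dual variable reacts to them. Given $\bar y\in\mathcal Y$ and $\varepsilon,\eta>0$, call $(U,y)$ *stalled* if

$$\|y-\bar y\|\le\eta,\qquad \|\operatorname{grad}f(U,y)\|\le\eta,\qquad f(U,\bar y)\ge\psi(\bar y)+\varepsilon.$$

**Lemma 2.** *For each $\bar y$ and $\varepsilon$ there are $c,C>0$ such that the following holds for all sufficiently small $\eta$. Fix any $z$ and any dual stepsizes at most $\eta$. The points $U$ whose trajectory from $(U,z)$ is stalled at times $0,\dots,T$ form a set of volume at most $Ce^{-cT}$.*

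*Proof.* Let $\mathcal B$ be the compact set of critical points of $f(\cdot,\bar y)$ with value at least $\psi(\bar y)+\varepsilon$. As $\eta\to0$, stalled points approach $\mathcal B$ uniformly. If $\mathcal B$ is empty, there are no stalled points for small $\eta$.

For $V\in\mathcal B$, extend the Hessian $H_V$ by zero on the normal space, and let $\Pi_V\ne0$ project onto its negative eigenspace. Since $H_V$ has no spectrum in $(-\gamma(\bar y),0)$, the map $V\mapsto\Pi_V$ is continuous. Put $J_V=I-\zeta H_V$ and $\sigma=\zeta\gamma(\bar y)/2\le1/2$. By (P3), $\|J_V\|\le2$ and

$$\|\Pi_VJ_V\xi\|\ge(1+2\sigma)\|\Pi_V\xi\|,\qquad \|(I-\Pi_V)J_V\xi\|\le\|(I-\Pi_V)\xi\|. \tag{8}$$

Let $\kappa=\sigma/(7+L)$. The derivative of $F(\cdot,\bar y)$ at $V$ is the restriction of $J_V$ to the tangent space. By compactness, there is $\rho>0$ such that

$$\|F(U,y)-F(U',y)-J_V(U-U')\|\le\kappa\|U-U'\| \tag{9}$$

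whenever $U,U'\in\mathcal M$ are within $2\rho$ of $V\in\mathcal B$ and $\|y-\bar y\|\le\rho$.

Consider two stalled trajectories $(U_j,z_j)$ and $(U_j',z_j')$ with $z_0=z_0'$. Let $V_j$ be a point of $\mathcal B$ nearest to $U_j$, and put

$$\xi_j=U_j-U_j',\qquad u_j=\|\Pi_{V_j}\xi_j\|.$$

Both trajectories move by at most $L\eta$ in $U$ per step. For small $\eta$, we thus have $\|U_j-V_j\|\le\rho$ and $\|\Pi_{V_{j+1}}-\Pi_{V_j}\|\le\kappa$. We also require $\eta\le\rho$, $5L\eta\le\kappa\sigma$ and $10L\eta\le\sigma\rho$.

We claim that the conditions

$$\|\xi_j\|\le\rho,\qquad \|(I-\Pi_{V_j})\xi_j\|\le u_j,\qquad \|z_j-z_j'\|\le\kappa u_j \tag{10}$$

pass from $j$ to $j+1$. They imply $\|\xi_j\|\le2u_j$, so (9) gives

$$\|\xi_{j+1}-J_{V_j}\xi_j\|\le(2+L)\kappa u_j,\qquad \|\xi_{j+1}\|\le5u_j.$$

Replacing $\Pi_{V_j}$ by $\Pi_{V_{j+1}}$ causes a further error of at most $5\kappa u_j$. Hence (8) yields

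$$u_{j+1}\ge(1+\sigma)u_j\ge\|(I-\Pi_{V_{j+1}})\xi_{j+1}\|.$$

Also,

$$\|z_{j+1}-z_{j+1}'\|\le\kappa u_j+5L\eta\,u_j\le\kappa u_{j+1}.$$

Finally, $\|\Pi_{V_j}\xi_{j+1}\|\ge(1+\sigma)u_j$, whereas $\|\xi_{j+1}-\xi_j\|\le2L\eta$. Thus $u_j\le2L\eta/\sigma$, and so $\|\xi_{j+1}\|\le\rho$. This proves the claim. Consequently, (10) at $j=0$ forces

$$\|\xi_0\|\le2\rho(1+\sigma)^{-T}. \tag{11}$$

Around each $V\in\mathcal B$, write $\mathcal M$ as a graph over its tangent space. Slice this chart by the coordinate lines parallel to a fixed unit vector in the range of $\Pi_V$. If the chart is small enough, any two points on one slice differ by a vector nearly parallel to that unit vector. By continuity of $\Pi_V$, they satisfy (10) at $j=0$.

Finitely many such charts cover all stalled points when $\eta$ is small. By (11), the set in the lemma meets each slice in a set of diameter at most $2\rho(1+\sigma)^{-T}$. Fubini's theorem completes the proof. ∎

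Third, we compare the two rates.

**Lemma 3.** *For every $\varepsilon>0$ there are $c_0>0$ and an integer $K$ with the following property. Let $k\ge K$ and $m=\lfloor k/K\rfloor$, and suppose that $\alpha_j\le c_0/j$ for $m\le j<k$. Among starts with $z_1$ in a fixed ball, those with $e_k>4\varepsilon$ have volume at most $Ce^{-m}$. The constant $C$ does not depend on $k$ or the stepsizes.*

*Proof.* Apply Lemma 2 at every $\bar y$, choosing $\eta(\bar y)\le\varepsilon/G$. Cover $\mathcal Y$ by finitely many balls with centers $\bar y_l$ and radii $\eta(\bar y_l)/2$. Let $\eta$ and $c$ be the smallest of the corresponding constants. Choose integers

$$b\ge\frac{2(\max f-\min f+\varepsilon)}{\zeta\eta^2},\qquad M\ge2+\frac{\Lambda+1}{c},$$

and set $K=M^{b+1}$ and $c_0=\eta/(4GK)$.

Since $k\le2Km$, (7) shows that the dual path between times $m$ and $k$ has length at most $\eta/2$. It therefore stays within $\eta(\bar y_l)$ of one center $\bar y_l$.

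Both $f(U,\cdot)$ and $\psi$ are $G$-Lipschitz, so (P2) gives

$$e_{j+1}\le e_j-\tfrac\zeta2\|\operatorname{grad}f(U_j,y_j)\|^2+2G\|y_{j+1}-y_j\|.$$

The last terms sum to at most $\varepsilon$ over $[m,k)$. Hence at most $b$ of these steps have gradient norm above $\eta$. Moreover, $e_k>4\varepsilon$ implies $e_j>3\varepsilon$ throughout $[m,k)$, and so $f(U_j,\bar y_l)\ge\psi(\bar y_l)+\varepsilon$.

It follows that the trajectory is stalled, relative to $\bar y_l$, throughout one of the $b+1$ intervals

$$[M^im,\ M^{i+1}m),\qquad i=0,\dots,b.$$

Let $t=M^im$. By Lemma 2 and integration over $z\in\mathcal Z$, the states at time $t$ that behave this way have volume $O(e^{-c(M-2)t})$. By Lemma 1, the starts leading to them have volume

$$O\big(e^{\Lambda t-c(M-2)t}\big)=O(e^{-m}).$$

Summing over the finitely many $i$ and $l$ proves the lemma. ∎

*Proof of Theorem 1.* By (6), Lemma 3 applies to all large $k$, and $\sum_ke^{-\lfloor k/K\rfloor}<\infty$. The Borel–Cantelli lemma gives $\limsup e_k\le4\varepsilon$ for almost every start in the chosen ball. Taking countably many $\varepsilon$ and countably many balls, we obtain $e_k\to0$ almost everywhere. Fix such a start.

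For $y\in\mathcal Y$, define

$$D(y,z)=\tfrac12\|z-y\|^2-\tfrac12\operatorname{dist}(z,\mathcal Y)^2=\tfrac12\|\mathcal Pz-y\|^2+\langle z-\mathcal Pz,\mathcal Pz-y\rangle.$$

Both terms in the last expression are nonnegative, and $D(y,Q(z))\le D(y,z)$. The gradient of $D$ in $z$ is $\mathcal Pz-y$, which is $1$-Lipschitz. Since $f(U_{k+1},y_k)\le\psi(y_k)+e_k$, we get

$$D(y,z_{k+1})\le D(y,z_k)+\alpha_k\Big(\psi(y_k)+e_k-f(U_{k+1},y)+\tfrac12G^2\alpha_k\Big). \tag{12}$$

Sum (12) and use $\psi(y_k)\le\psi^*$. The upper limit in (b) is then at most $\psi^*$. Taking $y\in\mathcal Y^*$ shows that every term of that sequence is at least $\psi^*$. If $U_k\to U_\infty$, it follows that $\max_yf(U_\infty,y)=\psi^*$, so $U_\infty$ is a global solution. This proves (b).

Next, let $D_k=\min_{y\in\mathcal Y^*}D(y,z_k)$. By (7), $N_k\to0$, so $D_k=\frac12\operatorname{dist}(y_k,\mathcal Y^*)^2+o(1)$. By (12),

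$$D_{k+1}\le D_k-\alpha_k\big(\psi^*-\psi(y_k)-o(1)\big).$$

Fix $s>0$. For large $k$, if $D_k\ge s$, then $D_k$ decreases by at least a fixed multiple of $\alpha_k$. Otherwise it increases by at most $o(1)$. Since $\sum\alpha_k=\infty$, we conclude that $\limsup D_k\le s$. This proves (a).

Finally, let $y^*\in\mathcal Y^*$ have the unique minimizer $U^*$. By Danskin's theorem, $\nabla\psi(y^*)=g(U^*)$, so $y^*$ maximizes $f(U^*,\cdot)$. Thus $U^*$ solves (3) with value $\psi^*$. Any other solution also minimizes $f(\cdot,y^*)$, and hence equals $U^*$. By (a), every limit point of $U_k$ minimizes $f(\cdot,y)$ for some $y\in\mathcal Y^*$. This proves (c). ∎

*Proof of Theorem 2.* We first analyze a constant stepsize $\bar\alpha$ near the solution. For $y$ near $y^*$, the minimizer $U(y)$ is unique and smooth. By (P3), there is $q<1$ such that $\|F(U,y)-U(y)\|\le q\|U-U(y)\|$ near $(U^*,y^*)$.

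Let $g^*=g(U^*)$, and set

$$\hat y=y_k-y^*,\qquad \hat N=N_k-\frac{\bar\alpha}{\theta}g^*,\qquad \hat z_k=\hat y+\hat N,$$

$$\hat g=g(U_{k+1})-g^*,\qquad \chi_k=\|U_k-U(y_k)\|.$$

Below, $C$ does not depend on $\bar\alpha$. We have $\|\hat g\|\le C(\chi_k+\|\hat y\|)$ and

$$\hat z_{k+1}=\hat y+(1-\theta)\hat N+\bar\alpha\hat g.$$

Concavity and quadratic growth give $\langle\hat y,g(U(y_k))\rangle\le-\frac\mu2\|\hat y\|^2$. Also, $\langle\hat y,N_k\rangle\ge0$. Expanding the square, we obtain

$$\|\hat z_{k+1}\|^2\le\|\hat z_k\|^2-\theta\|\hat N\|^2+2\bar\alpha\langle\hat y,g(U_{k+1})\rangle+2\bar\alpha\|\hat N\|\|\hat g\|+\bar\alpha^2\|\hat g\|^2.$$

For small $\bar\alpha$, Young's inequality then gives

$$\|\hat z_{k+1}\|^2\le\|\hat z_k\|^2-\tfrac\theta2\|\hat N\|^2-\tfrac{\bar\alpha\mu}2\|\hat y\|^2+C\bar\alpha\chi_k^2.$$

Since $\|y_{k+1}-y_k\|\le\|z_{k+1}-z_k\|=\|\bar\alpha\hat g-\theta\hat N\|$, we also have

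$$\chi_{k+1}^2\le\tfrac{1+q^2}2\chi_k^2+C\|\hat N\|^2+C\bar\alpha^2\|\hat y\|^2.$$

Let $W_k=\|\hat z_k\|^2+\beta\chi_k^2$ with $\beta=\theta/(4C)$. The vector $g^*$ is normal to $\mathcal Y$ at $y^*$, so $\|\hat y\|\le\|\hat z_k\|$. Hence there are $W_0,c_1>0$, independent of small $\bar\alpha$, such that

$$W_k\le W_0\quad\Longrightarrow\quad W_{k+1}\le(1-c_1\bar\alpha)W_k.$$

It remains to reach $W_{k_1}\le W_0$. Take a small $\varepsilon>0$, and take $c\le\min\{1,1/\mu\}$ no larger than the constant $c_0$ of Lemma 3. By that lemma, there is $k_2=O(\log(1/\delta))$ such that, with probability at least $1-\delta$, we have $e_k\le4\varepsilon$ for all $k_2\le k\le k_1$. After enlarging $k_2$ by a constant, $\|N_k\|\le\varepsilon$ and $c/k\le\varepsilon$ in this range.

By (12) and quadratic growth, $D_k=D(y^*,z_k)$ satisfies

$$D_{k+1}\le(1-\mu c/k)D_k+C\varepsilon c/k,$$

with $C$ independent of $\varepsilon$. Therefore

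$$D_{k_1}\le(k_2/k_1)^{\mu c}D_{k_2}+C\varepsilon/\mu.$$

The quantity $D_{k_2}$ is uniformly bounded, so $D_{k_1}=O(\varepsilon)$ once $k_1/k_2$ exceeds a constant. Thus $y_{k_1}$ is close to $y^*$. Since $e_{k_1}\le4\varepsilon$ and the minimizer is unique, $U_{k_1}$ is close to $U^*$. Small choices of $\varepsilon$ and $\bar\alpha$ give $W_{k_1}\le W_0$. ∎

## 4. Results on Two FPCA Instances

In this section, we show that the global guarantee is unavailable to local ascent, and that condition (6) is sharp.

**An instance with exponentially many local optima.** Let $r=1$, $d=n\ge2$ and $A_i=x_ix_i^T$, where the unit vectors $x_i$ have pairwise inner products $n^{-1/2}$. For uniform $y$, the top eigenvalue of $A(y)$ is simple. Its eigenvector, which is proportional to $\sum_ix_i$, gives every group the value

$$\frac{1+(n-1)n^{-1/2}}{n}\ge n^{-1/2}.$$

Hence this vector is optimal and the SDR is tight. The group gradients are affinely independent, so the instance is regular. Theorems 1 and 2 both apply.

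On the other hand, the hyperplanes $x_i^\perp$ cut the sphere into $2^{n-1}$ regions, up to sign. The function $\Phi$ vanishes on their boundaries, so each region contains a local maximum. In the region with signs $s_i$,

$$\Phi\le\Big\|\frac1n\sum_is_ix_i\Big\|^2.$$

For a uniformly random start and $i\ne j$, we have $\mathbb E\,s_is_j=\frac2\pi\arcsin n^{-1/2}\le n^{-1/2}$. The displayed bound therefore has expectation at most $2/n$. Any method that follows a continuous path along which $\Phi$ does not decrease attains, in expectation, at most a fraction $2/\sqrt n$ of the optimum. Algorithm 1 converges to the optimum almost surely.

**An instance on which faster dual steps fail.** The next result also covers the unrelaxed update $\theta=1$.

**Theorem 3.** *Let $0<\zeta\le1/40$, $0<\theta\le1$ and $\nu=\zeta/50$. Consider FPCA with $r=1$ and*

$$A_1=\operatorname{diag}(4,\,2,\,6+\nu),\qquad A_2=\operatorname{diag}(2,\,4,\,\nu).$$

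*Then $\Phi^*=\Gamma=3+\nu/4$, and there is $\eta_0>0$ with the following property. Suppose that*

$$\alpha_k=c(k+k_0)^{-\rho},\qquad 0\le\rho\le1,\qquad \alpha_1\le\eta_0,\qquad (1+k_0)\alpha_1\ge1/\eta_0.$$

*Then, for a non-empty open set of starts, $y_k$ visits both vertices of $\Delta$ infinitely often. Moreover, every $U_kU_k^T$, and every average of these matrices, has value at most $3+\nu/8$.*

For $0<\rho<1$ and any $c>0$, the conditions hold once $k_0$ is large. For $\rho=1$, they hold once $c$ and then $k_0$ are large. Thus parts (a) and (b) of Theorem 1 both fail beyond the scale $1/k$.

*Proof.* Put $\tau=2\zeta$ and $U=(u_1,u_2,u_3)^T$. Let $a$ and $b$ denote the first coordinate minus the second coordinate of $y$ and $z$, respectively. Then $a$ is $b$ clipped to $[-1,1]$, and

$$A(y)=3I+\operatorname{diag}(\pi),\qquad \pi=(a,\,-a,\,3a+\nu).$$

The choices $a=-\nu/4$ and $(u_1^2,u_2^2,u_3^2)=(0,\frac34,\frac14)$ show that $\Phi^*=\Gamma=3+\nu/4$. Since $(f_1+f_2)/2=3+\nu u_3^2$, the bound on the values will follow if $u_3^2\le1/8$ at all times.

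One iteration multiplies $u_l$ by

$$m_l=1+\tau\Big(\pi_l-\sum_j\pi_ju_j^2\Big)\in[0.79,1.21]$$

and divides by a norm that is at least $1$. With the new $U$, it then sets

$$b\leftarrow\theta a+(1-\theta)b-\alpha_k(2u_1^2-2u_2^2+6u_3^2).$$

Let $w=\log|u_1/u_2|$ and $R=\log|u_2u_3/u_1^2|$. The identity $m_2m_3=m_1^2-4\tau^2a^2+\tau\nu m_2$ gives

$$R_{k+1}-R_k\le-2\tau^2a_k^2+2\tau\nu. \tag{13}$$

So $R$ falls whenever the dual variable oscillates widely. We show that the oscillation sustains itself.

Choose $\eta<1/8$ small in terms of $\tau$, and put $w^*=\log(1/\eta)$. Then choose $\eta_0$ small in terms of $\eta$, $\tau$ and $\theta$. Constants in $O(\cdot)$ depend only on $\tau$. Call $t$ a *turning time* if

$$w^*\le|w_t|\le w^*+1,\qquad |b_t-\operatorname{sign}w_t|\le\eta,\qquad R_t\le-3/\alpha_t.$$

The starts for which $t=1$ is a turning time contain a non-empty open set. It suffices to show that each turning time is followed by another, and that in between $u_3^2\le\eta$ and $a$ reaches $-\operatorname{sign}w_t$.

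Suppose that $w_t>0$. The other case follows from the same estimates with $(w,a,b)$ negated. Put $v=2\alpha_t$. During the next $5/v$ steps, the choice of $\eta_0$ ensures that $\alpha_j\ge(1-\eta)\alpha_t$ and $|b_j|\le1+\eta$. Also, $\log|u_3|$ grows by less than $1$ per step, so

$$\log|u_3|\le-6/v+w^*+1+5/v.$$

Hence $u_3^2\le\eta$ throughout these steps.

While $w\ge w^*$, we have $u_1^2=1-O(\eta)$. Each step then changes $w$ by $\phi(a)+O(\eta)$, where $\phi(a)=-\log(1-2\tau a)$. Meanwhile, $b$ falls at speed $v(1+O(\eta))$ until it passes $-1$, and it then stays at or below $-1$. Therefore

$$a_j=\max\{-1,\,1-v(j-t)\}+O(\eta),\qquad v(w_j-w_t)=H\big(v(j-t)\big)+O(\eta),$$

where

$$H(s)=\int_0^s\phi(\max\{-1,1-s'\})\,ds'.$$

The function $H$ is concave, and

$$0<H(2)=-\int_0^1\log(1-4\tau^2a^2)\,da\le\log(1+2\tau)=-\phi(-1).$$

Its positive zero $s_*$ therefore lies in $(2,3]$. Since $w$ increases while $a\ge1/2$, it first drops below $w^*$ when $v(j-t)=s_*+O(\eta)$. Because $s_*>2$, the variable $a$ has already reached $-1$ by then.

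In $O(w^*)$ further steps, $w$ falls into $[-w^*-1,-w^*]$. During these steps, $b$ can rise above $-1$ by at most $O(w^*\alpha_t)\le\eta$. Call the resulting time $t'$. We have $t'-t\le5/v$, and $|a_j|\ge1/2$ for at least $0.4/v$ of these steps. Since $\nu=\tau/100$, (13) gives

$$R_{t'}\le-\frac{6+0.2\tau^2-10\tau\nu}{v}=-\frac{6+0.1\tau^2}{v}\le-\frac3{\alpha_{t'}}.$$

Thus $t'$ is a turning time. ∎

## 5. Conclusion

In this paper, we showed that relaxed ARPGDA with a slow dual variable solves the semidefinite relaxation of FPCA from almost every starting point. When the relaxation is tight with an eigengap, the iterates converge to the global optimum, however many local optima there are. For a constant primal stepsize, the critical scale of the dual stepsize is $1/k$.

Two questions remain open. Our positive results do not cover $\theta=1$ on trajectories that touch the boundary of $\mathcal Y$. We also do not know whether the slow phase in Theorem 2 can be made polynomial in the problem size and the inverse eigengap.
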